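# Landscape analysis for $\ell_p$ losses in quadratic feasibility problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The least-squares loss of $m\ge Cn$ Gaussian quadratic equations in $n$ unknowns has no spurious local minima, for all signals at once, over both $\mathbb R$ and $\mathbb C$. We determine the corresponding threshold for the $\ell_p$ loss with $2<p<\infty$ and find that it depends on the field. It is of order $n$ over $\mathbb C$ and of order $n^{p/2}$ over $\mathbb R$. The complex result holds in a range where the measurement map is far from an isometry.**

## I. Introduction

Equations of the form $\langle A_ix,x\rangle=c_i$ appear in phase retrieval, power system state estimation and distance geometry. They are NP-hard in general, but Gaussian instances can be solved by local search. Thaker, Dasarathy and Nedić [1] showed that with $O(n)$ complex Gaussian matrices, every critical point of the $\ell_2$ loss is a solution or a strict saddle. They remark that any $\ell_p$ loss could be used, and they stress that the real and complex problems differ. For $p=2$ this difference does not affect the order of the sample size.

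Does the guarantee survive a change of exponent, and does the field then matter? We answer both questions for all finite $p\ge2$, the range in which the loss is twice differentiable.

The usual route through near-isometry is closed. If $v$ is a top eigenvector of $A_1$, then $\frac1m\sum_i|\langle A_iv,v\rangle|^p\gtrsim n^{p/2}/m$, while a fixed unit vector gives a value of order one. For $m\ll n^{p/2}$ a few equations can therefore dominate the loss and act as stiff constraints.

Over $\mathbb R$, we show that two such equations can hold a point in place and block its one escape direction, which leads toward the signal $y$. Over $\mathbb C$ there are two escape directions, $y$ and $\mathrm iy$. We show that the stiff equations can never block both. The main reason is a property of free semicircular elements at the edge of the spectrum.

## II. Related works

For least squares, restricted isometry excludes spurious local minima [1]–[3], and the sharp rank-one constant is known [4]. Extensions to other losses [5], [6] assume a Hessian that is well conditioned on low-rank matrices. The $\ell_p$ loss with $p>2$ violates this assumption for every $m$, since its Hessian vanishes at the solution. The guarantees beyond restricted isometry in [7] concern least squares.

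The closest work on higher exponents is that of Ma, Chen, Lavaei and Sojoudi [8]. They add an even-power penalty to least squares and obtain negative curvature at critical points far from the signal. At the nonsmooth end, [9] finds spurious minima for the $\ell_1$ loss in phase retrieval. We know of no earlier global guarantee for $p>2$ with $O(n)$ measurements.

A related contrast between the fields is due to Beck and Eldar [10]: strictly feasible quadratic programs with two constraints enjoy strong duality over $\mathbb C$, but need not over $\mathbb R$. Our complex problem has a growing number of stiff constraints, so that theorem does not apply. The scale $n^{p/2}$ is familiar from Euclidean sections of $\ell_p$ [11]. Separating a few large coordinates from the rest is a standard device, used for example in [12]. Our main external tool is the strong convergence theorem of Haagerup and Thorbjørnsen [13].

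Section III sets up the problem and Section IV states the results. Section V collects properties of the measurements, which Section VI applies to the landscape. The lemmas are proved in the Appendix.

## III. Problem structure

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Let $A_1,\dots,A_m$ be independent Gaussian Hermitian $n\times n$ matrices over $\mathbb F$, normalized so that $\langle A_i,X\rangle:=\operatorname{tr}(A_iX)\sim\mathcal N(0,\|X\|_F^2)$ for Hermitian $X$. For a signal $y\in\mathbb F^n$, consider

$$\min_{x\in\mathbb F^n}\ f(x)=\frac1{pm}\sum_{i=1}^m\big|\langle A_i,xx^H-yy^H\rangle\big|^p. \tag{P}$$

Derivatives are taken in real coordinates. A point is *second-order critical* if its gradient vanishes and its Hessian is positive semidefinite.

**Definition 1.** *The matrices are $p$-benign if, for every $y\in\mathbb F^n$, every second-order critical point $x$ of* (P) *satisfies $xx^H=yy^H$.*

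### A. Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|h\|_M^2=h^HMh$, and $[[x,h]]=xh^H+hx^H$. Put $\alpha=m/n$ and $\mu=\mathbb E|g|^p\ge1$, where $g\sim\mathcal N(0,1)$. Positive constants $C,c$ may depend on $p$ and change from line to line. "Large" means above a threshold depending on $p$ and on tolerances already fixed. We use the standard net bounds, Bernstein's inequality, and Gaussian concentration and comparison inequalities [15].

## IV. Main Results

**Theorem 1.** *Let $\mathbb F=\mathbb C$ and $2\le p<\infty$. If $m\ge Cn$, the matrices are $p$-benign with probability at least $1-Ce^{-cn}$.*

The order $n$ is optimal, since injectivity already requires it [16].

**Theorem 2.** *Let $\mathbb F=\mathbb R$ and $2<p<\infty$.*

1) *If $m\ge Cn^{p/2}$, the matrices are $p$-benign with probability at least $1-Ce^{-n}$.*
2) *If $Cn\le m\le cn^{p/2}$, then with probability tending to one as $n\to\infty$, uniformly in $m$, there is a signal for which* (P) *has a local minimum of positive value.*

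The signal in part 2 depends on the matrices. For $p>4$, its spurious minimum persists even when $m\gg n^2$, where linear algebra alone recovers $yy^T$.

**Corollary 1.** *On the event of Theorem 1, fix a signal and a ball. For every sufficiently small step size, gradient descent converges to a solution from almost every point of the ball.*

Indeed, $f$ is $C^2$, coercive and definable in an o-minimal structure. The iterates thus stay bounded and converge to a critical point [17]. For almost every start that point is not a strict saddle [18].

## V. Properties of the quadratic mapping

### A. Truncation

Let $K=\log^2\alpha$ and $L=(p-1)K^{p-2}$. Define

$$\psi(t)=|t|^{p-2}t,\qquad \psi_K(t)=\min(|t|,K)^{p-2}\,t,\qquad \phi_K(t)=(p-1)\min(|t|,K)^{p-2}.$$

The function $\psi_K$ is increasing and $L$-Lipschitz. Its primitive $\Psi_K(t)=\int_0^t\psi_K$ is convex and at most $|t|^p/p$.

Let $\mathcal R$ be the set of Hermitian matrices of rank at most 2 and Frobenius norm at most 2. Gaussian tail bounds give, for $Z\in\mathcal R$,

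$$\mathbb E\Psi_K(\langle A_1,Z\rangle)=\tfrac\mu p\|Z\|_F^p+O(\alpha^{-1}),\qquad \mathbb E\psi_K(\langle A_1,Z\rangle)A_1=\big(\mu\|Z\|_F^{p-2}+O(\alpha^{-1})\big)Z. \tag{1}$$

For $\beta\in\mathbb R^m$, set

$$G(\beta)=\frac1{\sqrt n}\sum_i\beta_iA_i,\qquad W(Z)=\frac1m\sum_i\psi_K(\langle A_i,Z\rangle)A_i-\mathbb E\psi_K(\langle A_1,Z\rangle)A_1 .$$

**Lemma 1.** *Fix $\varepsilon>0$ and let $\alpha$ be large. Over either field, the following hold with probability at least $1-Ce^{-n}$.*

1) *For every nonempty $J\subset[m]$ and Hermitian $Y$ of rank at most 4,*
$$\sum_{i\in J}\langle A_i,Y\rangle^2\le C\big(n+|J|\log(em/|J|)\big)\|Y\|_F^2 .$$
2) *For $Z,Z'\in\mathcal R$, $\ \|W(Z)-W(Z')\|\le\alpha^{-0.45}(\|Z-Z'\|_F+\alpha^{-1})$. In particular, $\|W(Z)\|\le3\alpha^{-0.45}$.*
3) *For $Y,Z\in\mathcal R$ of unit Frobenius norm,*
$$\frac1m\sum_i\phi_K(\langle A_i,Z\rangle)\langle A_i,Y\rangle^2\le\mu\big(1+(p-2)\langle Y,Z\rangle^2\big)+\varepsilon .$$

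Part 1 has two consequences. First, if $|J|\le3n/K$ and $\beta$ is supported on $J$, then

$$\sum_{i\in J}\langle A_i,Y\rangle^2\le Cn\|Y\|_F^2,\qquad \|G(\beta)\|\le C\|\beta\|. \tag{2}$$

Second, every $Z\in\mathcal R$ of unit norm satisfies

$$\#\{i:|\langle A_i,Z\rangle|>K\}\le n/K. \tag{3}$$

Otherwise part 1 would give $K^2\le C(K+\log(e\alpha K))$, which is false for large $\alpha$.

### B. Sparse combinations

The next lemma says that if $u$ lies at the spectral edge of one sparse combination, then the images of $u$ under sparse combinations have nearly real inner products.

**Lemma 2.** *Let $\mathbb F=\mathbb C$. There is an absolute $\varepsilon_0>0$ with the following property. Fix $0<\varepsilon\le\varepsilon_0$ and let $\alpha,n$ be large. With probability at least $1-Ce^{-c\varepsilon^2n}$, for all orthonormal $\beta_0,\beta_1,\beta_2\in\mathbb R^m$ supported on a common set of size at most $3n/K$, the matrices $G_j=G(\beta_j)$ satisfy:*

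1) *$\|G_0\|\le2+\varepsilon$, and $G_0$ has more than $n/K+1$ eigenvalues below $-2+\varepsilon$.*
2) *Let $R=(G_0+2.2I)^{-1}$. If $\|u\|=1$ and $u^HG_0u\le-2+\varepsilon_0$, then*
$$|\operatorname{Im}w^HRw'|\le\tfrac13\|w\|_R\|w'\|_R\qquad\text{for all }w,w'\in\operatorname{span}_{\mathbb R}\{G_0u,G_1u,G_2u\}.$$

### C. Alignment

Near the origin the fluctuation $W$ cannot be neglected, and we use a counting argument instead.

**Lemma 3.** *Let $\mathbb F=\mathbb C$, fix $C_0$, let $\alpha,n$ be large, and put $\delta=\alpha^{-0.2}$. With probability at least $1-Ce^{-n}$, the conditions*

$$\operatorname{dist}(G(\beta_j)u,\mathbb Cy)\le C_0\delta\quad(j=1,2),\qquad \|T\|,|\sigma|,|\sigma'|\le C_0\delta^2,$$
$$\|(W(-yy^H)+T+\sigma I)u-\sigma'y\|\le C_0\delta^3$$

*have no solution. Here $u,y$ range over unit vectors, $\sigma,\sigma'$ over scalars, $J$ over sets of size at most $n/K$, $(\beta_1,\beta_2)$ over orthonormal pairs supported on $J$, and $T$ over $\operatorname{span}_{\mathbb R}\{A_i:i\in J\}$.*

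## VI. Non-convex landscape

### A. Optimality conditions

Work on the event of Lemma 1, with $\varepsilon$ a small constant. Suppose that $x$ is second-order critical and $X=xx^H-yy^H\ne0$. Put

$$\nu=\|X\|_F,\qquad Z=X/\nu,\qquad r_i=\langle A_i,Z\rangle,\qquad J=\{i:|r_i|>K\}.$$

By (3), $|J|\le n/K$. By (1),

$$\Sigma:=\frac{\nu}{\mu m}\sum_i\psi(r_i)A_i=X+T+E,$$

where

$$T=\frac\nu{\mu m}\sum_{i\in J}(\psi-\psi_K)(r_i)A_i,\qquad E=\frac\nu\mu W(Z)+O(\alpha^{-1})X.$$

Since $(\psi-\psi_K)(r)\,r\ge0$, we have

$$\langle T,X\rangle\ge0,\qquad \|E\|\le\eta\nu,\qquad \eta:=4\alpha^{-0.45}. \tag{4}$$

Differentiating $f$ gives, for all $h$,

$$\Sigma x=0,\qquad \frac1{\mu m}\sum_i\psi'(r_i)\langle A_i,[[x,h]]\rangle^2+2h^H\Sigma h\ge0. \tag{5}$$

Hence $y^H\Sigma y=-\langle\Sigma,X\rangle\le-(1-2\eta)\nu^2<0$. So $y$ is not a multiple of $x$, and (5) with $h=y$ excludes $x=0$.

After scaling both vectors and changing the phase of $y$, write

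$$x=\sqrt s\,u,\qquad y=au+bv,$$

with $u,v$ orthonormal, $s,b>0$, $a\ge0$ and $a^2+b^2=1$. Then $\nu^2=(1-s)^2+2sb^2$ lies between $b^2(1+s^2)$ and $1+s^2$. Since $\Sigma u=0$,

$$v^H\Sigma v\le-(1-2\eta)(1+s^2),\qquad (T+E+sI)u=ay. \tag{6}$$

### B. Proof of Theorem 2, part 1

Take $h=v$ and $Y=[[x,v]]$, so that $\|Y\|_F^2=2s$. By (2), $\sum_{i\in J}r_i^2\le Cn$. Applying (2) again, $\|T\|\le C\nu n^{p/2}/m$, and the indices in $J$ contribute at most $C(n^{p/2}/m)\|Y\|_F^2$ to (5).

The identity $\langle\Sigma,Y\rangle=0$ gives $|\langle Z,Y\rangle|\le2(\eta+Cn^{p/2}/m)\|Y\|_F$. When $m/n^{p/2}$ is large, Lemma 1(3), (5) and (6) yield

$$(1-2\eta)(1+s^2)\le(1+3\varepsilon)s.$$

This contradicts $1+s^2\ge2s$. $\square$

### C. Proof of Theorem 1

We may assume that $n$ is large, by increasing the constant in the probability bound. Work also on the events of Lemmas 2 and 3.

*Step 1: directions that avoid the stiff equations.* Let $\mathcal W=\operatorname{span}_{\mathbb R}\{A_iu:i\in J\}$. Call $h$ *admissible* if $\operatorname{Re}h^Hw=0$ for all $w\in\mathcal W$.

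For admissible $h$, the matrix $Y=[[x,h]]$ is orthogonal to $A_i$ for all $i\in J$, and hence to $T$. From $\langle\Sigma,Y\rangle=0$ we get $|\langle Z,Y\rangle|\le2\eta\|Y\|_F$. Lemma 1(3) and (5) then give

$$(1+2\varepsilon)\|Y\|_F^2+2h^H\Sigma h\ge0.$$

Substitute

$$\|Y\|_F^2=2s\big(\|h\|^2-|u^Hh|^2+2(\operatorname{Re}u^Hh)^2\big),\qquad h^HXh=s|u^Hh|^2-|y^Hh|^2.$$

With $\bar s=(1+2\varepsilon)s+\eta\nu$, every admissible $h$ therefore satisfies

$$|y^Hh|^2\le h^HTh+\bar s\|h\|^2+3s(\operatorname{Re}u^Hh)^2. \tag{7}$$

*Step 2: locating the point.* If $T\neq0$, write $T=tG_0$, where $t>0$ and $G_0=G(\beta_0)$ for a unit vector $\beta_0$ supported on $J$. Lemma 2 applies, because $\max(|J|,3)\le3n/K$.

By (7), $T\succeq-\bar sI$ on the complex orthogonal complement of $u$ and the vectors $A_iu$, $i\in J$. This subspace has codimension at most $n/K+1$, so Lemma 2(1) gives

$$(2-\varepsilon)t\le\bar s,\qquad \|T\|\le(2+\varepsilon)t. \tag{8}$$

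Whether or not $T=0$, it follows that $\|T\|+\|E\|\le s+\theta$, where $\theta=5\varepsilon s+3\eta\nu$. Thus $T+E+(s+\theta)I\succeq0$. Its compression to the basis $u,v$ is

$$\begin{pmatrix}a^2+\theta&ab\\ ab&v^H\Sigma v+b^2+s+\theta\end{pmatrix}.$$

The determinant is nonnegative. Combining this with (6), for small $\varepsilon$ and $\eta$ we obtain

$$0.99(1+s^2)-s\ \le\ (1-2\eta)(1+s^2)-s-\theta\ \le\ \frac{\theta}{a^2+\theta}\ \le\ 1 .$$

The left side always exceeds $1/2$, and it exceeds $1$ when $s>2$. Using (6) once more,

$$s\le2,\qquad a^2\le\theta,\qquad u^HTu\le-s+2\theta. \tag{9}$$

*Step 3: the case $s\ge\alpha^{-0.4}$.* Here $\eta\nu\le\varepsilon s$ for large $\alpha$, so $\theta=O(\varepsilon s)$. By (8) and (9),

$$T\ne0,\qquad 2t=(1+O(\varepsilon))s,\qquad u^HG_0u\le-2+O(\varepsilon).$$

Since $0\preceq G_0+(2+\varepsilon)I\preceq5I$, this implies $\|G_0u+2u\|=O(\sqrt\varepsilon)$. As $G_0u\in\mathcal W$, admissible directions satisfy $(\operatorname{Re}u^Hh)^2=O(\varepsilon)\|h\|^2$.

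Set $N=t(G_0+2.2I)\succ0$. For small $\varepsilon$, (7) becomes

$$|y^Hh|^2\le h^HNh\qquad\text{for admissible }h. \tag{10}$$

By (4), $y^HTy\le s\,u^HTu$. Therefore

$$y^HNy\le1.1s-s^2+O(\varepsilon)\le0.3025+O(\varepsilon)<\tfrac13 .$$

By Cauchy–Schwarz, $Q:=y^HN^{-1}y>3$.

Project $y$ and $\mathrm iy$ onto $\mathcal W$ in the real inner product $\operatorname{Re}(w^HN^{-1}w')$, and call the projections $w_1,w_2$. If $e$ is either residual, then $h=N^{-1}e$ is admissible, and (10) gives $\|e\|_{N^{-1}}^4\le\|e\|_{N^{-1}}^2$. Hence

$$S:=\|w_1\|_{N^{-1}}^2+\|w_2\|_{N^{-1}}^2\ge2Q-2.$$

Extend $\beta_0$ to an orthonormal triple, supported on $\max(|J|,3)$ indices, whose span contains coefficient vectors for $w_1$ and $w_2$. Choose $\varepsilon$ small relative to $\varepsilon_0$. Then Lemma 2(2) gives $\|w_1-\mathrm iw_2\|_{N^{-1}}^2\le\frac43S$, and so

$$S=\operatorname{Re}\,y^HN^{-1}(w_1-\mathrm iw_2)\le\sqrt{\tfrac43QS}.$$

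Thus $2Q-2\le\frac43Q$, which means $Q\le3$. This is a contradiction.

*Step 4: the case $s<\alpha^{-0.4}=\delta^2$.* Now $\|T\|$, $\|E\|$ and $\bar s$ are $O(\delta^2)$, and by (6) so is $a$. Inequality (7) gives $|y^Hh|\le C\delta\|h\|$ for admissible $h$.

Every unit vector of $\mathbb Cy$ is therefore within $C\delta$ of $\mathcal W$. The Euclidean projection of $\mathbb Cy$ onto $\mathcal W$ is a real plane whose unit vectors are within $2C\delta$ of $\mathbb Cy$. Choose orthonormal $\beta_1,\beta_2$ supported on $J$ with $G(\beta_j)u$ in this plane. By (2), $\operatorname{dist}(G(\beta_j)u,\mathbb Cy)\le C\delta$.

Also $\nu=1+O(\delta^2)$ and $\|Z+yy^H\|_F=O(\delta^2)$. By Lemma 1(2),

$$\tfrac\mu\nu E=W(-yy^H)+O(\delta^3).$$

Multiplying the equation in (6) by $\mu/\nu$ now gives a configuration excluded by Lemma 3. $\square$

### D. Proof of Theorem 2, part 2

Statements in this subsection hold with probability tending to one as $n\to\infty$, uniformly in $m$. A term $o(1)$ can be made arbitrarily small by taking $\alpha$ and $n$ large.

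Put $G_0=(A_1+A_2)/\sqrt n$ and $G_1=(A_1-A_2)/\sqrt n$. These are independent GOE matrices with limiting spectrum $[-2,2]$. Let $\lambda$ be the least eigenvalue of $G_0$ and $u$ a unit eigenvector. Set $D=G_0-\lambda I$ and $\Pi=I-uu^T$, and let $D^{-1}$ be the inverse of $D$ on $u^\perp$.

**Lemma 4.** *Let $v$ be a unit vector and $G$ a copy of $G_0$ independent of $(G_0,v)$. With probability tending to one, $\|\Pi Gv\|_{D^{-1}}\le2$ and*

$$|u^TGu|\,\|h\|^2+|h^TGh|\le C\|h\|\,\|h\|_D\qquad\text{for all }h\perp u.$$

The spurious minimum will lie near a multiple of $u$. The matrix $G_0$ will hold it in place, and $G_1$ will block the direction $y$. Since $D$ has many small eigenvalues, we also need the other equations to favor $u$ slightly. We arrange this by a coupling.

*Step 1: coupling.* Take fresh Gaussian matrices $A_3',\dots,A_m'$ and a fresh copy $G$ of $G_0$. Define

$$\xi_i=u^TA_i'u,\qquad \kappa=\frac{\sqrt{n/2}}{\|\xi\|},\qquad G_2=\Pi G\Pi,\qquad G_2'=\sqrt{\frac2n}\sum_{i\ge3}\frac{\xi_i}{\|\xi\|}\Pi A_i'\Pi,$$

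and set $A_i=A_i'+\kappa\xi_i(G_2-G_2')$ for $i\ge3$. Given $A_1,A_2$ and $\xi$, this replaces one orthogonal component of the Gaussian family $(\Pi A_i'\Pi)_i$ by an independent copy. So $(A_i)_{i\le m}$ has the required law. Moreover $\kappa=(1+o(1))(2\alpha)^{-1/2}$.

*Step 2: the signal.* Let $s>0$ be a small absolute constant. Set

$$x=\sqrt s\,u,\qquad t=\frac s{|\lambda|},\qquad \bar\mu=\frac{m-2}m\mu,\qquad \omega=\bar\mu(1+s^2)^{p/2-1},\qquad \Gamma=\frac2m\Big(\frac{\sqrt n}2\Big)^p.$$

Define $\gamma>0$ by $\Gamma\gamma^{p-1}=\omega t$. The hypothesis $m\le cn^{p/2}$ makes $\gamma$ as small as we wish relative to $s$.

Let $w=\Pi G_1u$ and $e_j=\Pi G_jw$ for $j=0,1,2$. The vector $w\sim\mathcal N(0,\Pi/n)$ is independent of the three compressions $\Pi G_j\Pi$. Its quadratic forms in products of these matrices therefore approach the normalized traces. These tend to $0$ for one or three factors, and to $\delta_{jk}$ for two. Thus, for $y=bw+\sum_jb_je_j$, the quadratic map

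$$(b,b_0,b_1,b_2)\mapsto\big(\|y\|^2,\ y^TG_0y,\ y^TG_1y,\ y^TG_2y\big)$$

converges coefficientwise to $(b^2+\sum_jb_j^2,\ 2bb_0,\ 2bb_1,\ 2bb_2)$. The inverse function theorem at $(1,0,0,0)$ gives a unit vector $y\perp u$, with $|b|\le2$ and $|b_j|\le Cs$, such that

$$y^TG_0y=s\lambda-\gamma,\qquad y^TG_1y=s\,u^TG_1u,\qquad y^TG_2y=s. \tag{11}$$

This signal is independent of the matrices $A_i'$.

*Step 3: the two stiff equations.* Consider $z=\zeta u+h$ with $h\perp u$ and $\|z-x\|\le s^2$. Put

$$X_z=zz^T-yy^T,\qquad q_j=\langle G_j,X_z\rangle,\qquad \rho=\|z\|^2-s,\qquad \mathcal D=\rho^2+\|h\|_D^2+(y^Tz)^2.$$

By (11), $(q_0,q_1)=(\gamma,0)$ at $z=x$. Let $f_0$ be the sum of the first two terms of $f$. Using the convexity of $r\mapsto r^{p/2}$ twice,

$$f_0(z)=\frac\Gamma{2p}\big(|q_0+q_1|^p+|q_0-q_1|^p\big)\ge\frac\Gamma p(q_0^2+q_1^2)^{p/2}\ge f_0(x)+\omega t\Big(q_0-\gamma+\frac{q_1^2}{2\gamma}\Big).$$

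Similarly, $F(z)=\frac{\bar\mu}p\|X_z\|_F^p$ satisfies

$$F(z)-F(x)\ge\tfrac\omega2\big(\|z\|^4-s^2-2(y^Tz)^2\big).$$

Since $t(q_0-\gamma)=t\|h\|_D^2-s\rho$, adding gives

$$(f_0+F)(z)-(f_0+F)(x)\ge\omega\Big[\frac{\rho^2}2+t\|h\|_D^2-(y^Tz)^2+\frac{t\,q_1^2}{2\gamma}\Big]. \tag{12}$$

To control the negative term, expand

$$q_1=(\rho-\|h\|^2)\,u^TG_1u+2\zeta\,w^Th+h^TG_1h.$$

By Lemma 4, $\sqrt s\,|w^Th|\le|q_1|+o(1)|\rho|+Cs^2\|h\|_D$. The same lemma bounds the $D^{-1}$-norms of $w,e_1,e_2$ by a constant, and hence also that of $e_0=Dw+\lambda w$. So $|e_j^Th|\le C\|h\|_D$, and

$$(y^Tz)^2\le Cq_1^2/s+o(1)\rho^2+Cs^2\|h\|_D^2,$$

with $C$ independent of $s$. Recall that $t=(\frac12+o(1))s$. Fix $s$ small, and then take $\gamma\ll s^2$. Now (12) yields

$$(f_0+F)(z)-(f_0+F)(x)\ge c\,\mathcal D. \tag{13}$$

*Step 4: the remaining equations.* Let $f_1=f-f_0$. For $i\ge3$,

$$\langle A_i,X_z\rangle=\langle A_i',X_z\rangle+\tau(z)\xi_i,\qquad \tau(z)=\kappa\langle G_2-G_2',X_z\rangle.$$

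By independence, $y^TG_2'y=o(1)$. By (11) and Lemma 4,

$$\tau(z)=-\kappa\big(s+o(1)+O(\|h\|_D)\big).$$

Lemma 1(2), applied to the $A_i'$, together with (1) gives

$$\frac1m\sum_{i\ge3}\psi_K(\langle A_i',X_z\rangle)\xi_i=\bar\mu\|X_z\|_F^{p-2}\zeta^2+o(1)=\omega(s-\|h\|^2)+O(\sqrt{\mathcal D})+o(1).$$

Let $\Xi(z)$ be $\frac1m\sum_{i\ge3}\Psi_K(\langle A_i',X_z\rangle)$ minus its mean over the $A_i'$. Bound $|\cdot|^p/p$ below by $\Psi_K$, and bound $\Psi_K$ below by its tangent line at $\langle A_i',X_z\rangle$. Uniformly in $z$, this gives

$$f_1(z)\ge F(z)-\kappa\omega s(s-\|h\|^2)-|\Xi(z)|-C\kappa\sqrt{\mathcal D}-o(\kappa). \tag{14}$$

At the center, $X_x$ is independent of the $A_i'$. Expand the untruncated loss to first order in $\tau(x)$ and apply Chebyshev's inequality to the resulting averages. The remainder is $O(\kappa^2)$, and the sampling errors have order $m^{-1/2}=o(\kappa)$. Hence

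$$f_1(x)=F(x)-\kappa\omega s^2+o(\kappa). \tag{15}$$

*Step 5: the fluctuation.* Fix $\theta>0$. By the semicircle law there is $d>0$ such that the eigenvectors of $D$ with eigenvalue at most $d$ span a space $V$ of dimension at most $\theta n$.

On the unit ball of $V$, the increments of the summands of $\Xi$ have $L^4$ norm at most $C\|z-z'\|$ and subexponential norm at most $CL\|z-z'\|$. By Cauchy–Schwarz, they satisfy Bernstein's moment condition with these two scales. Apply Bernstein's inequality at $z=0$ and along successive $2^{-j}$-nets, whose logarithmic sizes are at most $Cj\theta n$. Summing over $j$ gives

$$|\Xi|\le C\big(\sqrt{\theta/\alpha}+L/\alpha\big)\quad\text{on the unit ball of }V.$$

By Lemma 1(2), $\Xi$ is $C\alpha^{-0.45}$-Lipschitz on the unit ball of $\mathbb R^n$. Also $\operatorname{dist}(z,V)\le\|h\|_D/\sqrt d$. So for any $\varepsilon>0$, a small choice of $\theta$ and large $\alpha$ give

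$$|\Xi(z)|\le\varepsilon\kappa+C_\varepsilon\alpha^{-0.45}\sqrt{\mathcal D}.$$

Combine this with (13)–(15). Absorbing the terms in $\sqrt{\mathcal D}$ into $c\mathcal D/2$ costs $O_\varepsilon(\alpha^{-0.9})=o(\kappa)$. Since $\|z-x\|^2\le C(\rho^2+\|h\|^2)$, we obtain

$$f(z)-f(x)\ge\frac c2\mathcal D+\kappa\omega s\|h\|^2-2\varepsilon\kappa\ge\kappa\big(c'\|z-x\|^2-2\varepsilon\big),$$

with $c'>0$ independent of $\varepsilon$.

Choose $\varepsilon<c's^4/2$. Then $f>f(x)$ on the sphere $\|z-x\|=s^2$, so $f$ has a local minimum inside it. By (15), the value there is at least $F(x)-C\kappa>0$. $\square$

## VII. Appendix

### A. Proof of Lemma 1

*Part 1.* Fix $J$. The supremum of $(\sum_{i\in J}\langle A_i,Y\rangle^2)^{1/2}$ over unit $Y$ of rank at most 4 is 1-Lipschitz in the matrices. By Chevet's inequality its mean is at most $\sqrt{|J|}+C\sqrt n$. Apply Gaussian concentration with failure probability $e^{-n}(em/|J|)^{-2|J|}$, and sum over $J$.

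*Part 2.* The set $\mathcal R$ has an $\alpha^{-2}$-net of size $e^{Cn\log\alpha}$. For a unit vector $v$, the summands of $v^H(W(Z)-W(Z'))v$ have subexponential norm at most $CL\|Z-Z'\|_F$. Bernstein's inequality and a $1/4$-net in $v$ give, for all pairs of net points,

$$\|W(Z)-W(Z')\|\le CL\sqrt{\alpha^{-1}\log\alpha}\,\|Z-Z'\|_F .$$

By part 1 with $J=[m]$ and Cauchy–Schwarz, $W$ is $CL$-Lipschitz on $\mathcal R$. Leaving the net thus costs $CL\alpha^{-2}$. The claim follows because $L$ is polylogarithmic in $\alpha$.

*Part 3.* Since $\phi_K\le\psi'$ and $(p-1)\mathbb E|g|^{p-2}=\mu$, the mean is at most $\mu(1+(p-2)\langle Y,Z\rangle^2)$. On an $\alpha^{-2}$-net of unit pairs, Bernstein's inequality bounds the deviation by $CL\sqrt{\alpha^{-1}\log\alpha}$.

Replacing $Y$ by its net point costs $CL\alpha^{-2}$. If $Z'$ is the net point of $Z$, part 1 shows that at most $Cm\alpha^{-2}\le n/K$ indices have $|\langle A_i,Z-Z'\rangle|>\alpha^{-1}$. By (2) these cost $CL/\alpha$. The other indices cost at most $C\sup_{|r-r'|\le1/\alpha}|\phi_K(r)-\phi_K(r')|$. All these errors vanish as $\alpha\to\infty$. $\square$

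### B. Proof of Lemma 2

For fixed orthonormal coefficients, $G^{(n)}=(G_0,G_1,G_2)$ is a triple of independent GUE matrices with entry variance $1/n$. Let $l_0,l_1,l_2$ be the creation operators on the full Fock space over $\mathbb C^3$, so that $l_j^*l_k=\delta_{jk}I$. Put $\mathsf g_j=l_j+l_j^*$. The theorem of [13] states that, almost surely,

$$\|P(G^{(n)})\|\to\|P(\mathsf g_0,\mathsf g_1,\mathsf g_2)\|\quad\text{for every noncommutative polynomial }P.$$

*One triple.* Fix such a realization. We claim that for some $\varepsilon_0>0$, property 2 holds for every $n\ge1/\varepsilon_0$ and every Hermitian triple within operator distance $\varepsilon_0$ of $G^{(n)}$.

Suppose not. Then there are violating triples $\tilde G^{(k)}$, in growing dimension and at distance tending to zero, with unit vectors $u_k$ such that $u_k^H\tilde G_0^{(k)}u_k\to-2$. Along a subsequence, $u_k^HP(\tilde G^{(k)})u_k$ converges for every $P$. The limit is a unital functional of norm one on the algebra generated by the $\mathsf g_j$. It extends to a state on all bounded operators on Fock space.

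Pass to the GNS representation of this state, with unit cyclic vector $\Omega$. Since $\operatorname{Re}\langle l_0\Omega,\Omega\rangle=-1$ and $l_0$ is an isometry, $l_0\Omega=l_0^*\Omega=-\Omega$. For $j=1,2$ it follows that $l_j^*\Omega=-l_j^*l_0\Omega=0$. Hence

$$\mathsf g_0\Omega=-2\Omega,\qquad \mathsf g_1\Omega=l_1\Omega,\qquad \mathsf g_2\Omega=l_2\Omega.$$

The relations $l_j^*l_k=\delta_{jk}I$ show that the three spaces

$$\mathbb C\Omega,\qquad \overline{\operatorname{span}}\{l_0^ql_1\Omega:q\ge0\},\qquad \overline{\operatorname{span}}\{l_0^ql_2\Omega:q\ge0\}$$

are mutually orthogonal and invariant under $\mathsf g_0$. So the Gram matrix of the vectors $\mathsf g_j\Omega$ with respect to $(\mathsf g_0+2.2I)^{-1}$ is diagonal with positive entries.

Approximating $(r+2.2)^{-1}$ by polynomials on $[-2.1,2.1]$ shows that the corresponding Gram matrices of the vectors $\tilde G_j^{(k)}u_k$ converge to it. They therefore satisfy the inequality in property 2 for large $k$, a contradiction.

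Decreasing $\varepsilon_0$ preserves the claim. So some deterministic $\varepsilon_0<0.1$ works with probability at least $3/4$.

*All sparse triples.* Let $\mathcal G_n$ be the set of triples whose entire operator-norm $\varepsilon/2$-neighborhood satisfies properties 1 and 2. By the claim, norm convergence and the semicircle law, $\mathcal G_n$ has probability at least $1/2$ for large $\alpha,n$. By Gaussian isoperimetry, a fixed triple is within $\varepsilon/4$ of $\mathcal G_n$ except with probability $e^{-\varepsilon^2n/32}$.

The sparse orthonormal triples have a $c\varepsilon$-net of logarithmic size at most $C(n/K)\log(\alpha/\varepsilon)$. This is below $\varepsilon^2n/64$ for large $\alpha$. A union bound handles the net, and (2) shows that leaving it costs at most $\varepsilon/4$. $\square$

### C. Proof of Lemma 3

Work on the event of Lemma 1. Move $u$, $y$ and the orthonormal pair $(\beta_1,\beta_2)$ to points of $\delta$-nets. By (2) and Lemma 1(2), the conditions persist with a larger constant. Including the choice of $J$, the number of net configurations is at most

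$$(C/\delta)^{4n}\exp\big(C(n/K)\log\alpha\big)\le C^n\delta^{-4n}.$$

Fix one configuration, and let $\Pi$ project onto an $(n-2)$-dimensional complex subspace orthogonal to $u$ and $y$. The vectors $g_i=\Pi A_iu$ are independent standard complex Gaussians. They are also independent of the numbers $r_i=-y^HA_iy$. Applying $\Pi$ to the conditions gives

$$\Big\|\sum_{i\in J}\beta_{ji}g_i\Big\|\le C\delta\sqrt n\qquad(j=1,2), \tag{16}$$

$$\operatorname{dist}\Big(\sum_{i\notin J}\psi_K(r_i)g_i,\ \operatorname{span}_{\mathbb C}\{g_i:i\in J\}\Big)\le Cm\delta^3=C\alpha^{-0.1}\sqrt{mn}. \tag{17}$$

By (1), (2) and Lemma 1, $\sum_{i\notin J}\psi_K(r_i)r_i\ge m/2$ and $\sum_ir_i^2\le Cm$. Hence

$$\sum_{i\notin J}\psi_K(r_i)^2\ge cm. \tag{18}$$

We now bound the unconditional probability of (16)–(18). A standard complex Gaussian vector of dimension $d\ge n/2$ has norm at most $\theta\sqrt n$ with probability at most $(C\theta)^{2d}$. The two sums in (16) are independent, so (16) has probability at most $(C\delta)^{4(n-2)}$. Conditionally on $(g_i)_{i\in J}$ and on any $(r_i)$ satisfying (18), event (17) has probability at most $(C\alpha^{-0.1})^n$.

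The union bound is $C^n\alpha^{1.6-0.1n}$, which is at most $e^{-n}$ for large $\alpha,n$. $\square$

### D. Proof of Lemma 4

We first control $\operatorname{tr}D^{-1}$; much finer asymptotics are in [14]. The ordered eigenvalues of $G_0$ have density proportional to

$$\prod_{j<k}(\lambda_k-\lambda_j)\,e^{-n\sum_j\lambda_j^2/4}.$$

Its derivative in $\lambda_1$ integrates to zero over $(-\infty,\lambda_2)$. This gives

$$\mathbb E\operatorname{tr}D^{-1}=-\tfrac n2\,\mathbb E\lambda_1=(1+o(1))n.$$

By the semicircle law, $\frac1n\operatorname{tr}(D+dI)^{-1}$, taken on $u^\perp$, converges to a limit that increases to $1$ as $d\downarrow0$. So the positive semidefinite matrix $D^{-1}-(D+dI)^{-1}$ has expected normalized trace tending to zero, as $n\to\infty$ and then $d\downarrow0$.

Let $g\sim\mathcal N(0,\Pi/n)$ be independent of $G_0$. Markov's inequality now gives, in probability,

$$\tfrac1n\operatorname{tr}D^{-1}\to1,\qquad \|g\|_{D^{-1}}\to1,\qquad nd_*\to\infty,$$

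where $d_*$ is the least eigenvalue of $D$ on $u^\perp$.

The vector $\Pi Gv$ has the law of $g+n^{-1/2}\chi\,\Pi v$, with $\chi$ an independent standard normal. The second term has $D^{-1}$-norm at most $|\chi|/\sqrt{nd_*}$. This proves the first claim.

Since $u^TGu\sim\mathcal N(0,2/n)$, we have $|u^TGu|\le\sqrt{d_*}$ with probability tending to one. This bounds $|u^TGu|\,\|h\|^2$ by $\|h\|\,\|h\|_D$.

Finally, put $\phi_j=2^j\sqrt{d_*}$ for $j\ge0$, and consider unit $h\perp u$ with $\|h\|_D\le\phi_j$. The Sudakov–Fernique inequality gives

$$\mathbb E_G\sup_h\,(\pm h^TGh)\le C\phi_j\sqrt{\operatorname{tr}D^{-1}/n}.$$

Each supremum exceeds its mean by $\phi_j$ with probability at most $e^{-4^jnd_*/4}$. The sum of these probabilities tends to zero. Choosing the least $j$ with $\|h\|_D\le\phi_j$ gives $|h^TGh|\le C\|h\|_D$ for every unit $h\perp u$. $\square$
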